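\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\rgt}{\mathrm{Regret}}
\newcommand{\ucb}{\mathrm{ucb}}
\renewcommand{\hat}{\widehat}

\title{Minimax-Optimal Incrementality Bidding\\ under Mixed and Delayed Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
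\maketitle

\begin{abstract}
In incrementality bidding, an advertiser meets $T$ users and competes in $H$ auctions for each. The effect of an impression depends on the time since the previous one, and is seen only through delayed conversions that are mixed with those of other impressions. Badanidiyuru, Feng, Li and Xu (2022) gave an algorithm with regret $\widetilde O(H^2\sqrt T)$ and asked whether a factor $\sqrt H$ can be saved. We show that the minimax regret is
$\Theta\big(H\sqrt{T(1+\log\min\{H,T\})}\big)$
for all $H$ and $T$, in both first-price and second-price auctions. Thus a full factor $H$ can be saved, and the remaining logarithm is necessary. Our algorithm runs in polynomial time and needs no overlap condition, no lower bound on incrementality and no forced wins. It relies on an estimator that separates the impressions by the jumps they create in the conversion rate, with an error that does not grow with $H$. In second-price auctions with an interval of bids, the same regret is attainable when the competing bid is revealed only to the winner.
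\end{abstract}

\section{Introduction}

An impression is worth the conversions that it causes. This quantity, its \emph{incrementality} \citep{LW}, depends on what the user has already seen, so winning one auction changes the value of the next. It is also hard to measure. Conversions arrive some time after an ad is shown, and they carry no record of which ad caused them.

Badanidiyuru, Feng, Li and Xu \citep{BFLX} turned these features into an episodic reinforcement learning (RL) problem. Each of $T$ episodes has $H$ auctions. An impression at round $h$ that comes $\ell$ rounds after the previous one adds a Poisson stream of conversions, with unknown total mass $\beta_h(\ell)$ and unknown decay rate $\lambda_h$. The advertiser sees only the union of the streams. Their main theorem is the regret bound
\begin{equation}\label{eq:old}
O\big(H^2\sqrt{T\log(HT/\delta)}+H^2\log(T/\delta)\big)
\end{equation}
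with probability $1-\delta$. They compare it with the rate $H^{3/2}\sqrt T$ suggested by tabular RL \citep{AOM}, and leave open whether that gap can be closed.

Their analysis also needs several conditions. Every bid must lose with probability at least $c_0>0$, which is an \emph{overlap} condition. All incrementalities must be at least $c_\beta>0$, and the decay rates must be bounded on both sides. Finally, an initial phase must force wins at prescribed rounds.

\paragraph{Our Results and Contributions.}
We determine the minimax regret of this problem up to a constant factor. Throughout, let
\[
L=1+\log\min\{H,T\}.
\]
\begin{enumerate}
\item We give a polynomial-time algorithm with expected regret $O(H\sqrt{TL})$ for every $H$ and $T$, with no additive burn-in term. When tuned for confidence $1-\delta$, its regret is $O(H\sqrt{TL(1+\log(1/\delta))})$ with that probability (Theorem~\ref{thm:upper}). Of the conditions above, we keep only the lower bound on the decay rates.
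\item Every algorithm has worst-case expected regret $\Omega(H\sqrt{TL})$ (Theorem~\ref{thm:lower}). This holds under the stronger parameter and overlap assumptions of \citep{BFLX}, and even if the decay rates and the distribution of competing bids are known.
\item In second-price auctions with an interval of bids, the upper bounds remain true if a losing bidder learns only that she lost (Theorem~\ref{thm:censored}). The algorithm of \citep{BFLX} observes the highest competing bid in every auction.
\end{enumerate}

The main technical step is estimation. The estimator of \citep{BFLX} compares episodes that won a round with episodes that lost it after an identical history. There are exponentially many histories, and without overlap there may be no losing episodes at all. We instead pool episodes with different histories and compare the conversion rate just before and just after each round. The pooled rate stays in the original parametric family, and its parameters can be recovered one round at a time. The danger is that errors accumulate over the $H$ rounds. We show that the recursion is a contraction, so they do not.

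Two structural facts then give linear dependence on $H$. The state affects only the next impression, so optimal values at any two states differ by at most one. Also, the gaps between the impressions of an episode sum to at most $H$, so parameters with large $\ell$ can rarely be used. Each of the roughly $L$ relevant scales of $\ell$ turns out to be equally hard to learn. Our lower bound makes the learner explore all of them at once.

\paragraph{Related Work.}
The model is due to \citep{BFLX}, building on Lewis and Wong \citep{LW}. To our knowledge, \eqref{eq:old} was the best bound for it. Cheng, Zhao and Xu \citep{CZX} obtain regret $\widetilde O(dH^2\sqrt T)$ in a variant with $d$-dimensional contexts, where a new impression overrides the effect of the previous one. Heymann and Sakhi \citep{HS} obtain faster rates in $T$ for a continuous-time model with a stationary concave value curve and regular competition. Those conditions exclude our hard instances. Fikioris et al.\ \citep{Fik} study the spacing of wins under a budget. Wen et al.\ \citep{Wen} avoid overlap and learn from second-price payments in a contextual model where impressions do not affect later values. Theorem~\ref{thm:censored} uses the same one-sided information, which also underlies \citep{HWZ}.

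If conversions were attributed and the learner could choose her winning set, the problem would be a combinatorial semi-bandit with $\Theta(H^2)$ items and at most $H$ items per action. General bounds \citep{Kveton} would then give $\widetilde O(H^{3/2}\sqrt T)$.

Several of our tools have earlier sources. Our index is a variant of MOSS \citep{AB}, analyzed by separating underestimation from overestimation as in \citep[Chapter~9]{LS}; see \citep{Ye} for a semi-bandit version. Using the range of the value function to reduce regret is familiar from \citep{BT,ZB}. Comparing the two sides of a jump is the idea of regression discontinuity \citep{HTV}. Recovering a mass and a decay rate from two adjacent counts is the moment-matching step of \citep{BFLX}. The lower bound applies the change-of-measure argument of \citep{ACFS} at many scales.

\section{The Incrementality Bidding (\texttt{IB}) Problem}\label{sec:model}

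We recall the model of \citep{BFLX}. Each episode $t\in[T]$ corresponds to one user and has auctions at times $1,\dots,H$.

\paragraph{Conversion incrementality.}
A \emph{link} is a pair $e=(j,h)$ with $0\le j<h\le H$, and its length is $\ell_e=h-j$. It stands for an impression at round $h$ whose predecessor was at round $j$, where $j=0$ means that there was none. Its incrementality is $\beta_e=\beta_h(\ell_e)$. If the learner wins rounds $w_1<\dots<w_k$ and $w_0=0$, the episode \emph{uses} the links $\cP=\{(w_{i-1},w_i):i\in[k]\}$. In every episode,
\begin{equation}\label{eq:length}
\sum_{e\in\cP}\ell_e\le H.
\end{equation}

\paragraph{Realized conversions.}
Given the earlier episodes and the auctions of the current one, conversions form a Poisson process with intensity
\begin{equation}\label{eq:rate}
r(\tau)=\sum_{(j,h)\in\cP}\beta_{(j,h)}\,\lambda_h\exp(-\lambda_h(\tau-h))\,\ind\{\tau\ge h\}.
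\end{equation}

\begin{assumption}\label{as:main}
All $\beta_e$ lie in $[0,1]$, and all $\lambda_h$ are at least a known constant $c_\lambda\in(0,1]$.
\end{assumption}

\paragraph{Bidding.}
Bids come from a closed set $\B\subseteq[0,1]$ containing $0$. The highest other bid (HOB) $m_h^t$ has distribution function $F_h$ and is independent of everything that precedes it, including the learner's bid. It is positive, so bidding $0$ means abstaining. A bid $b$ wins against the HOB $m$ if $m\le b$, and then pays $\alpha b+(1-\alpha)m$ for a known $\alpha\in[0,1]$. Second-price auctions have $\alpha=0$ and first-price auctions have $\alpha=1$. If winning is worth $x\in\RR$, the expected surplus of bid $b$ is
\begin{equation}\label{eq:surplus}
u_h(b,x)=F_h(b)(x-b)+(1-\alpha)\int_0^bF_h(y)\,dy.
\end{equation}
A conversion has known value $v\in[0,1]$. Hence bidding $b$ at round $h$, after a last win at round $j$, has expected utility $u_h(b,v\beta_{(j,h)})$.

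\section{Planning and Reinforcement Learning in \texttt{IB}}

\subsection{The Offline Problem}

\begin{definition}[Policy]
A policy $\pi$ specifies a bid $\pi_h(j)\in\B$ for each round $h$ and each possible last winning round $j<h$. Its value is
$R(\pi)=\E^\pi\sum_hu_h(\pi_h(j_h),v\beta_{(j_h,h)})$,
where $j_h$ is the last win before round $h$. We write $\opt=\sup_\pi R(\pi)$.
\end{definition}

Given numbers $U_e$ and functions $\Phi_h:\RR\to\RR$, set $V_{H+1}\equiv0$ and define, for $h=H,\dots,1$ and $j<h$,
\begin{equation}\label{eq:dp}
x_h(j)=vU_{(j,h)}+V_{h+1}(h)-V_{h+1}(j),\qquad
V_h(j)=V_{h+1}(j)+\Phi_h(x_h(j)).
\end{equation}
With $U=\beta$ and $\Phi_h(x)=\sup_{b\in\B}u_h(b,x)$, this is the Bellman recursion for $\opt$. The quantity $x_h(j)$ is the worth of a win, including its effect on later rounds; see \citep{HGC} for a continuous-time counterpart. Values can be of order $H$, but these worths are bounded.

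\begin{proposition}\label{prop:span}
Suppose that all $U_e\in[0,1]$ and that every $\Phi_h$ is nondecreasing and $1$-Lipschitz. Then $|V_h(j)-V_h(j')|\le1$ and $x_h(j)\in[-1,2]$ for all $j,j'<h$.
\end{proposition}
\begin{proof}
The map $(a,a')\mapsto a+\Phi_h(a'-a)$ is nondecreasing in both arguments, and adding a constant to both adds that constant to its value. It is therefore $1$-Lipschitz in the maximum norm. Its value at $(V_{h+1}(j),\,vU_{(j,h)}+V_{h+1}(h))$ is $V_h(j)$. By backward induction, replacing $j$ with $j'$ changes each argument by at most $1$. This proves the first claim, and the second follows from \eqref{eq:dp}.
\end{proof}

\subsection{Learning with Unknown Parameters}

The learner does not know $\beta$, $\lambda$ or $F$. She chooses a policy $\pi^t$ before episode $t$. Afterwards she sees the links $\cP^t$ she used and the unlabeled conversion times in $[0,H+1)$. As in \citep{BFLX}, she also sees all HOBs, except in Theorem~\ref{thm:censored}. We define
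\[
\rgt(T)=\sum_{t=1}^T\big(\opt-R(\pi^t)\big).
\]
This is a nonnegative random variable, and its mean is the expected regret of \citep{BFLX}. We write $\|X\|_p=(\E|X|^p)^{1/p}$, $x_+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. On vectors, $|\cdot|$ is the Euclidean norm. A maximum over an empty set is $0$.

\section{Incrementality Estimation via Pooled Jump Matching}\label{sec:est}

To estimate $\beta_e$ for $e=(j,h)$, we average over all episodes that used $e$, whatever else happened in them. The averaged intensity has one exponential component for each round $i$. That component has decay rate $\lambda_i$ and some mass $A_i\in[0,1]$, and $A_h=\beta_e$.

Let $M=\lceil6400/c_\lambda\rceil$. Around each round $i$ we place four bins
\[
I_{i,k}=\Big[i+\frac kM,\ i+\frac{k+1}M\Big),\qquad k\in\{-2,-1,0,1\}.
\]
We extrapolate linearly from the two bins before $i$ and subtract the result from the two bins after $i$. What remains is component $i$, together with a small leakage from each earlier component.

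We encode a component of mass $A$ and rate $\lambda$ as the vector $(As,As^2)$, where $s=M(1-\exp(-\lambda/M))$. For $\lambda\ge c_\lambda$ we have $c_\lambda/2\le s\le M$, so this vector lies in the closed convex cone
\[
\cK=\{(x,sx):x\ge0,\ c_\lambda/2\le s\le M\}\subset\RR^2.
\]
When the mass is small, the rate is hard to estimate, but it also has little effect on this vector. This is why we need no lower bound on $\beta$. The mass, and the leakage $d\ge1$ rounds later, are the following functions on $\cK$:
\begin{equation}\label{eq:G}
a(x,sx)=\frac xs,\qquad
G_d(x,sx)=\frac{xs^2}{M}\,z^{Md-2}\Big(\frac1M,\,-(1+z)\Big),
\quad\text{where }z=1-\frac sM.
\end{equation}

\begin{algorithm}[ht]
\caption{Pooled Jump Matching (\texttt{PJM})}\label{alg:pjm}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a link $e=(j,h)$ and the first $n\ge1$ episodes that used it.
\FOR{$i=1,\dots,h$}
\STATE Let $\bar N_{i,k}$ be the average number of conversions in $I_{i,k}$ over these episodes.
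\STATE Set $X_i=\bar N_{i,0}-2\bar N_{i,-1}+\bar N_{i,-2}$ and $Y_i=\bar N_{i,1}-3\bar N_{i,-1}+2\bar N_{i,-2}$.
\STATE Set $Z_i=\big(MX_i,\ M^2(X_i-Y_i)\big)$.
\STATE Let $\hat\theta_i$ be the Euclidean projection of $Z_i-\sum_{d=1}^{i-1}G_d(\hat\theta_{i-d})$ onto $\cK$.
\ENDFOR
\STATE \textbf{Output:} $\hat\beta_e(n)=\min\{1,a(\hat\theta_h)\}$.
\end{algorithmic}
\end{algorithm}

Let $\nu_e$ be the number of episodes, out of all $T$, that use $e$.

\begin{theorem}[Estimation Error under Adaptive Bidding]\label{thm:est}
Suppose Assumption~\ref{as:main} holds, and let the policies be chosen by any learning algorithm. For every link $e$, integer $n_0\ge1$ and real $p\ge1$,
\[
\Big\|\max_{n_0\le n<2n_0,\ n\le\nu_e}|\hat\beta_e(n)-\beta_e|\Big\|_p\le C_1\sqrt{\frac p{n_0}},
\qquad C_1=\frac{1024M^2}{c_\lambda^3}.
\]
\end{theorem}

Up to a constant depending only on $c_\lambda$, this is the rate available when every conversion is attributed to its impression. The proof is in Appendix~\ref{app:est}.

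\section{The Bidding Algorithm and its Minimax Regret}\label{sec:alg}

The algorithm has a confidence parameter $p\ge1$. For an estimate $\hat\mu$ based on $n$ samples and a target sample size $N>0$, define
\begin{equation}\label{eq:ucb}
\ucb(\hat\mu,n;N)=\min\big\{1,\ \hat\mu+\sqrt p\,N^{1/4}n^{-3/4}\big\},
\end{equation}
with value $1$ if $n=0$. The bonus exceeds $\sqrt{p/n}$ until $n$ reaches $N$, and is smaller afterwards. Link $e$ receives the target
\[
N_e=\frac{T}{L\ell_e^2}.
\]
This aims at an error proportional to $\ell_e$, which \eqref{eq:length} allows us to sum over an episode.

\begin{algorithm}[ht]
\caption{Optimistic Bidding with Length-Dependent Exploration}\label{alg:bid}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $H$, $T$, $c_\lambda$ and $p\ge1$.
\FOR{$t=1,\dots,T$}
\STATE For each link $e$, set $U_e^t=\ucb(\hat\beta_e(n),n;N_e)$, where $n$ counts the earlier uses of $e$.
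\STATE Let $\hat F_h^t$ be the empirical distribution function of $m_h^1,\dots,m_h^{t-1}$, with $\hat F_h^1\equiv0$. Define $\hat u_h^t$ by \eqref{eq:surplus} with $\hat F_h^t$ in place of $F_h$. Set $\Phi_h^t(x)=\max_{b\in\B}\hat u_h^t(b,x)$.
\STATE Run \eqref{eq:dp} with $U^t$ and $\Phi^t$ to obtain $x^t$ and $V^t$.
\STATE Play the policy $\pi_h^t(j)\in\arg\max_{b\in\B}\hat u_h^t(b,x_h^t(j))$.
\STATE Update $\hat\beta_e$ by Algorithm~\ref{alg:pjm} for each $e\in\cP^t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}[Computational Efficiency]
Among bids that beat the same past HOBs, the smallest is best. So the maxima are attained at $0$ or at one of the bids $\min\{b\in\B:b\ge m_h^s\}$ with $s<t$. If $\B$ is an interval or an explicit finite set, each episode takes polynomially many arithmetic operations.
\end{remark}

\paragraph{Regret Analysis.}
Our main result is proved in Appendix~\ref{app:upper}.

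\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:main}, for all $H,T\ge1$ and $p\ge1$, Algorithm~\ref{alg:bid} with parameter $p$ satisfies
\[
\|\rgt(T)\|_p\le C_2H\sqrt{pTL},
\]
where $C_2$ depends only on $c_\lambda$ and is polynomial in $1/c_\lambda$. In particular, $p=1$ gives
\[
\E[\rgt(T)]\le C_2H\sqrt{T(1+\log\min\{H,T\})}.
\]
For $\delta\in(0,1)$, the choice $p=1+\log(1/\delta)$ gives $\rgt(T)\le3C_2H\sqrt{pTL}$ with probability at least $1-\delta$.
\end{theorem}

The expected regret bound is optimal, including its logarithm. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
For all $c_\beta,c_0\in[0,1)$ there is $c>0$ with the following property. Fix any $H,T\ge1$, any $\alpha\in[0,1]$ and any positive rates $\lambda_h$, and let $v=1$ and $\B=[0,(1+c_\beta)/2]$. There is a HOB distribution with $F_h(b)\le1-c_0$ on $\B$ such that every algorithm, even one that knows $\lambda$ and $F$, has
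\[
\E[\rgt(T)]\ge cH\sqrt{TL}
\]
for some incrementalities $\beta_e\in[c_\beta,1]$.
\end{theorem}

Hence the minimax expected regret is $\Theta(H\sqrt{TL})$, both under Assumption~\ref{as:main} alone and on the smaller class studied in \citep{BFLX}.

\paragraph{Learning from Payments Only.}
Now let $\alpha=0$ and $\B=[0,\bar b]$, and suppose that the HOB is seen only after a win. A bid $b$ still reveals $\ind\{m\le y\}$ for every $y\le b$. For $y\in[0,\bar b]$, let $n$ be the number of episodes before $t$ whose bid at round $h$ was at least $y$. Let $\hat\mu$ be the fraction of these with HOB at most $y$, and put $\bar F_h^t(y)=\ucb(\hat\mu,n;T)$. We replace the definitions of $\Phi^t$ and $\pi^t$ in Algorithm~\ref{alg:bid} with
\begin{equation}\label{eq:censored}
\Phi_h^t(x)=\int_0^{x_+}\bar F_h^t(y\wedge\bar b)\,dy,\qquad
\pi_h^t(j)=(x_h^t(j))_+\wedge\bar b.
\end{equation}
The integrand is piecewise constant with $O(t)$ pieces, so the algorithm remains efficient.

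\begin{theorem}\label{thm:censored}
In this setting, the modified algorithm satisfies all the bounds of Theorem~\ref{thm:upper}, after multiplying $C_2$ by an absolute constant.
\end{theorem}

The proof is also in Appendix~\ref{app:upper}.

\section{Discussions and Future Work}

The proof of Theorem~\ref{thm:lower} lets the learner see which impression caused each conversion. Mixed and delayed feedback therefore costs only a constant factor in minimax regret, as long as the mean delay is bounded. Our constants are large, and we have not optimized their dependence on $c_\lambda$. We also do not claim that the dependence on $\delta$ is optimal. Other open directions are delay distributions without a jump at the impression time, and first-price auctions with censored HOBs.

\clearpage
\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}

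We first show that the total leakage is a contraction.

\begin{lemma}\label{lem:contract}
On $\cK$, the map $a$ is $(8/c_\lambda^2)$-Lipschitz, and each $G_d$ is $\kappa_d$-Lipschitz with $\sum_{d\ge1}\kappa_d\le1/2$.
\end{lemma}
\begin{proof}
A map of the form $(x,y)\mapsto xf(y/x)$ has partial derivatives $f(s)-sf'(s)$ and $f'(s)$, where $s=y/x$. The set $\cK\setminus\{0\}$ is convex and our maps are continuous at $0$. So the Lipschitz constant on $\cK$ is at most
\begin{equation}\label{eq:lip}
\sup_{c_\lambda/2\le s\le M}\big\{|f(s)|+(1+s)|f'(s)|\big\}.
\end{equation}
For $a$ we have $f(s)=1/s$, and the expression in braces is $2/s+1/s^2\le8/c_\lambda^2$.

For $G_d$ we have $f(s)=M^{-1}s^2z^{Md-2}w(s)$, where $w(s)=(1/M,-(1+z))$. Here $|w|\le3$ and $|w'|=1/M$. Since $Md\ge6$, we have $z^{Md-2}\le z^{Md-3}\le\exp(-sd/2)$. Therefore
\[
|f(s)|\le\frac{3s^2}M\exp(-sd/2),\qquad
|f'(s)|\le\frac{6s+3ds^2+s^2/M}{M}\exp(-sd/2).
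\]
Put $\rho=sd\ge s$ and use $s^2/M\le s$. The expression in braces in \eqref{eq:lip} is at most
\[
\frac{7\rho+13\rho^2+3\rho^3}{M}\exp(-\rho/2)\le\frac{400}M\exp(-\rho/4)\le\frac{400}M\exp(-c_\lambda d/8)=:\kappa_d.
\]
The first inequality uses $\rho^k\exp(-\rho/4)\le(4k)^k\exp(-k)$ for $k=1,2,3$. Finally, $\sum_d\kappa_d\le3200/(Mc_\lambda)\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
The error is at most $1$, so we may assume $p\le n_0$. Let $e=(j,h)$.

\emph{The pooled signal.} Fix $n\le\nu_e$, and average the intensities \eqref{eq:rate} of the first $n$ episodes that use $e$. The rate $\lambda_i$ does not depend on the history, so the average equals
\[
\sum_{i=1}^HA_i\lambda_i\exp(-\lambda_i(\tau-i))\,\ind\{\tau\ge i\}
\]
for some random $A_i\in[0,1]$ with $A_h=\beta_e$. Put $z_i=\exp(-\lambda_i/M)$, $s_i=M(1-z_i)$ and $\theta_i=(A_is_i,A_is_i^2)\in\cK$. Then $a(\theta_h)=\beta_e$.

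We evaluate the linear statistic $Z_i$ on the integrals of this intensity over the bins. Components after round $i$ contribute nothing. Component $i$ contributes $A_i(1-z_i)$ to $X_i$ and $A_i(1-z_i)z_i$ to $Y_i$, and hence $\theta_i$ to $Z_i$. Component $i-d$, with parameters $A$ and $z$, has mass $A(1-z)z^{Md+k}$ in $I_{i,k}$. Since $z^3-3z+2=(1-z)^2(z+2)$, its contributions to $X_i$ and $Y_i$ are
\[
A(1-z)^3z^{Md-2}\qquad\text{and}\qquad A(1-z)^3(z+2)z^{Md-2}.
\]
Its contribution to $Z_i$ is therefore $G_d(\theta_{i-d})$. We obtain the pathwise identity
\[
Z_i=\theta_i+\sum_{d=1}^{i-1}G_d(\theta_{i-d})+\xi_i,\qquad
|\xi_i|\le\frac{2M^2}{n}\sum_{k=-2}^1|S_{i,k}(n)|.
\]
Here $S_{i,k}(n)$ is the sum, over the $n$ episodes, of the count in $I_{i,k}$ minus its conditional mean. Projection onto $\cK$ is $1$-Lipschitz and fixes $\theta_i$. Lemma~\ref{lem:contract} thus gives
\begin{equation}\label{eq:rec}
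|\hat\theta_i-\theta_i|\le|\xi_i|+\sum_{d=1}^{i-1}\kappa_d|\hat\theta_{i-d}-\theta_{i-d}|.
\end{equation}

\emph{The noise.} Let $\cG_{t-1}$ contain all episodes before $t$, together with the bids and HOBs of episode $t$. It determines whether $e\in\cP^t$. Given $\cG_{t-1}$, a bin count of episode $t$ is Poisson with mean at most
\[
1+\sum_{d\ge1}\exp(-c_\lambda d/2)\le3/c_\lambda.
\]
Since $\exp(u)-1-u\le u^2$ for $|u|\le1$, the centered count satisfies the hypothesis of Lemma~\ref{lem:max} with $\mu_0=3/c_\lambda$. Write $\max_n$ for the maximum over $n_0\le n<2n_0$ with $n\le\nu_e$. As $2\mu_0+2\le8/c_\lambda$, that lemma yields
\[
\big\|\max_n|\xi_i|\big\|_p\le\chi:=\frac{64M^2}{c_\lambda}\sqrt{\frac p{n_0}}\qquad\text{for every }i\le h.
\]

\emph{The recursion.} Take $\max_n$ and then norms in \eqref{eq:rec}. Since $\sum_d\kappa_d\le1/2$, induction on $i$ gives $\|\max_n|\hat\theta_i-\theta_i|\|_p\le2\chi$. Truncation at $1$ cannot increase the error, so $|\hat\beta_e(n)-\beta_e|\le(8/c_\lambda^2)|\hat\theta_h-\theta_h|$. This proves the theorem.
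\end{proof}

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:censored}}\label{app:upper}

We need two lemmas. The first controls the errors of the index \eqref{eq:ucb} in each direction. It uses no union bound over links or episodes.

\begin{lemma}\label{lem:index}
Let $\mu\in[0,1]$, and let $\hat\mu_1,\dots,\hat\mu_\nu\in[0,1]$ be a random sequence of random length $\nu\le T$. Put $E_n=|\hat\mu_n-\mu|$ for $n\le\nu$, and $E_n=0$ otherwise. Suppose that, for some $\sigma\ge1$ and all integers $n_0\ge1$,
\[
\big\|\max_{n_0\le n<2n_0}E_n\big\|_{4p}\le\sigma\sqrt{p/n_0}.
\]
Let $N\ge1$, $\Delta=\sqrt{p/N}$ and $U(n)=\ucb(\hat\mu_n,n;N)$. Then
\[
\text{(a)}\ \ \Big\|\max_{0\le n\le\nu}(\mu-U(n))_+\Big\|_p\le34\sigma^4\Delta,\qquad
\text{(b)}\ \ \Big\|\sum_{n=0}^\nu(U(n)-\mu-2\Delta)_+\Big\|_p\le\frac{9\sigma^4p}{\Delta}.
\]
\end{lemma}
\begin{proof}
The bonus at $n\ge1$ equals $\Delta(N/n)^{3/4}$. For $X\ge0$ and a constant $b>0$ we have $(X-b)_+\le X^4/b^3$, so
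\begin{equation}\label{eq:fourth}
\|(X-b)_+\|_p\le\|X\|_{4p}^4/b^3.
\end{equation}

(a) Indices with $U(n)=1$ contribute nothing. Group the others into ranges $n_0\le n<2n_0$, with $n_0$ a power of two, and bound the overall maximum by the sum of the maxima over ranges. The ranges with $n_0>N$ have total norm at most $\sum_{n_0>N}\sigma\sqrt{p/n_0}\le4\sigma\Delta$. In a range with $n_0\le N$, the bonus is at least $\Delta(N/(2n_0))^{3/4}$. By \eqref{eq:fourth} and $p=\Delta^2N$, the maximum over that range has norm at most
\[
\frac{\sigma^4p^2}{n_0^2\Delta^3}\Big(\frac{2n_0}N\Big)^{9/4}=2^{9/4}\sigma^4\Delta\Big(\frac{n_0}N\Big)^{1/4}.
\]
These terms sum to at most $2^{9/4}(1-2^{-1/4})^{-1}\sigma^4\Delta\le30\sigma^4\Delta$.

(b) Note that $p/\Delta=\Delta N=\sqrt{pN}\ge1$, which bounds the term $n=0$. For $1\le n\le N$, the summand is at most $E_n+\Delta(N/n)^{3/4}$. These terms have total norm at most $(2\sigma+4)\Delta N$. For $n>N$, the summand is at most $(E_n-\Delta)_+$, whose norm is at most $\sigma^4\Delta N^2/n^2$ by \eqref{eq:fourth}. Since $\sum_{n>N}n^{-2}\le2/N$, these terms add at most $2\sigma^4\Delta N$.
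\end{proof}

The second lemma is the standard value-difference identity, written for \eqref{eq:dp}. Let $q^\pi(e)$ be the probability that policy $\pi$ uses $e$ under the true HOB distributions.

\begin{lemma}\label{lem:diff}
Let $V$ and $x$ be given by \eqref{eq:dp} for fixed $U$ and $\Phi$. For any policy $\pi$,
\[
V_1(0)-R(\pi)=D(\pi)+v\sum_eq^\pi(e)(U_e-\beta_e),
\]
where $D(\pi)=\E^\pi\sum_h\big[\Phi_h(x_h(j_h))-u_h(\pi_h(j_h),x_h(j_h))\big]$.
\end{lemma}
\begin{proof}
Fix $j_h=j$, and write $b=\pi_h(j)$ and $x=x_h(j)$. The function $u_h(b,\cdot)$ is affine with slope $F_h(b)$. Hence
\begin{align*}
&V_h(j)-\E^\pi[V_{h+1}(j_{h+1})\mid j_h=j]-u_h(b,v\beta_{(j,h)})\\
&\qquad=\Phi_h(x)-F_h(b)\big(V_{h+1}(h)-V_{h+1}(j)\big)-u_h(b,v\beta_{(j,h)})\\
&\qquad=\Phi_h(x)-u_h(b,x)+vF_h(b)\big(U_{(j,h)}-\beta_{(j,h)}\big).
\end{align*}
Take expectations and sum over $h$.
\end{proof}

Below, $\lesssim$ hides a factor that depends only on $c_\lambda$ and is polynomial in $1/c_\lambda$.

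\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set $\gamma=\sqrt{pL/T}$ and $\Delta_e=\sqrt{p/N_e}=\gamma\ell_e$. We must show that $\|\rgt(T)\|_p\lesssim\gamma HT$.

Fix a policy $\pi^*$ with $R(\pi^*)\ge\opt-1/T$. In episode $t$, apply Lemma~\ref{lem:diff} to $\pi^t$ and $\pi^*$ with the inputs $U^t$ and $\Phi^t$, and call the resulting functional $D^t$. Subtracting the two identities and summing over $t$ gives
\begin{equation}\label{eq:decomp}
\begin{split}
\rgt(T)\le1&+\underbrace{\sum_t\big(D^t(\pi^t)-D^t(\pi^*)\big)_+}_{\rm(i)}
+\underbrace{\sum_t\sum_eq^{\pi^*}(e)(\beta_e-U_e^t)_+}_{\rm(ii)}\\
&+\underbrace{\sum_t\sum_eq^{\pi^t}(e)(U_e^t-\beta_e)_+}_{\rm(iii)}.
\end{split}
\end{equation}

\textbf{Term (i).} Each $\Phi_h^t$ is a maximum of affine functions with slopes in $[0,1]$. So Proposition~\ref{prop:span} gives $x_h^t(j)\in[-1,2]$. Let $\varepsilon_h^t=\sup_y|\hat F_h^t(y)-F_h(y)|$. By \eqref{eq:surplus}, we have $|\hat u_h^t(b,x)-u_h(b,x)|\le3\varepsilon_h^t$ for $b\in\B$ and $x\in[-1,2]$. Moreover $\Phi_h^t(x)\ge\hat u_h^t(b,x)$, with equality at the algorithm's bid. Therefore
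\[
D^t(\pi^t)\le3\sum_h\varepsilon_h^t,\qquad D^t(\pi^*)\ge-3\sum_h\varepsilon_h^t.
\]
Lemma~\ref{lem:standard}(a) and $\varepsilon_h^1\le1$ give $\|\varepsilon_h^t\|_p\lesssim\sqrt{p/t}$. Hence $\|{\rm(i)}\|_p\lesssim H\sqrt{pT}$.

\textbf{Term (ii).} Write $U_e(n)=\ucb(\hat\beta_e(n),n;N_e)$. If $N_e\ge1$, Theorem~\ref{thm:est} at order $4p$ shows that Lemma~\ref{lem:index} applies with $\sigma=2C_1$. Thus
\[
\big\|\max_{0\le n\le\nu_e}(\beta_e-U_e(n))_+\big\|_p\lesssim\Delta_e.
\]
If $N_e<1$, the same bound holds because $\Delta_e>1$. The weights $q^{\pi^*}(e)$ are deterministic, so \eqref{eq:length} gives
\[
\|{\rm(ii)}\|_p\lesssim T\gamma\sum_eq^{\pi^*}(e)\ell_e\le\gamma HT.
\]

\textbf{Term (iii).} Let $Q_t=\sum_{e\in\cP^t}(U_e^t-\beta_e)_+\in[0,H]$. The $t$th summand of (iii) is the conditional mean of $Q_t$ at the start of episode $t$. By Lemma~\ref{lem:standard}(b), $\|{\rm(iii)}-\sum_tQ_t\|_p\lesssim H\sqrt{pT}$.

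Successive uses of $e$ have the indices $U_e(0),U_e(1),\dots$. Together with \eqref{eq:length}, this gives
\[
\sum_tQ_t\le2\gamma HT+\sum_e\sum_{n=0}^{\nu_e}\big(U_e(n)-\beta_e-2\Delta_e\big)_+.
\]
Links with $N_e<1$ contribute zero to the last sum. All other links have $\ell_e\le\min\{H,T\}$, and there are at most $H$ links of each length. By Lemma~\ref{lem:index}(b), the double sum has norm
\[
\lesssim H\sum_{\ell=1}^{\min\{H,T\}}\frac p{\gamma\ell}\le\frac{HpL}\gamma=\gamma HT.
\]

Since $1\le H\sqrt{pT}\le\gamma HT$, the three bounds and \eqref{eq:decomp} prove the moment bound. For $p=1+\log(1/\delta)$, Markov's inequality gives $\Pr(\rgt(T)>3C_2H\sqrt{pTL})\le3^{-p}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:censored}]
The functions $\Phi_h^t$ in \eqref{eq:censored} are nondecreasing and $1$-Lipschitz, so again $x_h^t(j)\in[-1,2]$. The decomposition \eqref{eq:decomp} and the bounds on (ii) and (iii) are unchanged. It remains to bound (i).

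In a second-price auction, $u_h(b,x)=\E[(x-m)\ind\{m\le b\}]$. Over $[0,\bar b]$ this is maximized at $b=x_+\wedge\bar b$, where it equals $\int_0^{x_+}F_h(y\wedge\bar b)\,dy$. Define
\[
f_h^t(y)=\bar F_h^t(y\wedge\bar b)-F_h(y\wedge\bar b),\qquad y\in[0,2].
\]
Then $\Phi_h^t(x)-u_h(b,x)\ge\int_0^{x_+}f_h^t(y)\,dy$ for all $b\in\B$ and $x\le2$, with equality at the algorithm's bid. That bid is at least $y\wedge\bar b$ whenever $y\le x_+$. Let $b_h^t$ be the realized bid and $\E_t$ the conditional expectation at the start of episode $t$. We obtain
\[
{\rm(i)}\le\sum_{t,h}\int_0^2(-f_h^t(y))_+\,dy+\sum_t\E_tQ'_t,\qquad
Q'_t=\sum_h\int_0^2\ind\{b_h^t\ge y\wedge\bar b\}(f_h^t(y))_+\,dy.
\]

Fix $h$ and $y$, and put $y'=y\wedge\bar b$. The event $\{b_h^t\ge y'\}$ is determined before $m_h^t$ is drawn. By Hoeffding's lemma, Lemma~\ref{lem:max} applies with $\mu_0=1$ to the variables $\ind\{m_h^t\le y'\}-F_h(y')$. At order $4p$ it gives the hypothesis of Lemma~\ref{lem:index} with $\sigma=8$; for $n_0<4p$ that hypothesis is trivial. Taking $N=T$ and $\Delta=\sqrt{p/T}$, we get
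\[
\Big\|\sum_t(-f_h^t(y))_+\Big\|_p\lesssim T\Delta,\qquad
\Big\|\sum_t\ind\{b_h^t\ge y'\}(f_h^t(y))_+\Big\|_p\lesssim T\Delta+\frac p\Delta.
\]
Both bounds are $O(\sqrt{pT})$. Integrate over $y$ using Minkowski's inequality, and sum over $h$. Finally, $Q'_t\in[0,2H]$, so replacing $\sum_t\E_tQ'_t$ with $\sum_tQ'_t$ costs $O(H\sqrt{pT})$ by Lemma~\ref{lem:standard}(b). Hence $\|{\rm(i)}\|_p=O(H\sqrt{pT})$, with an absolute constant.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $\beta_0=(1+c_\beta)/2$, $\varepsilon_0=1-\beta_0\le1/2$ and $\omega=1-c_0$. Let each HOB equal $\beta_0$ with probability $\omega$, and $1$ otherwise. The only bid in $\B$ that can win is $\beta_0$, and every win costs $\beta_0$. Thus
\begin{equation}\label{eq:lbregret}
\E_\beta[\rgt(T)]=T\cdot\opt-\sum_e(\beta_e-\beta_0)\E_\beta[\nu_e].
\end{equation}
All our instances have $|\beta_e-\beta_0|\le\varepsilon_0$, so that $\beta_e\in[c_\beta,1]$.

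\begin{lemma}\label{lem:kl}
Suppose that $\beta'_e\ge1/2$ whenever $\beta'_e\ne\beta_e$. For any algorithm and any statistic $X\in[0,T]$ of its history,
\[
\E_{\beta'}X\le\E_\beta X+T\Big(\sum_e(\beta_e-\beta'_e)^2\,\E_\beta[\nu_e]\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Generate \eqref{eq:rate} as a union of independent Poisson processes, one for each link used, and include these processes in the history. The process for $e$ has a $\mathrm{Poisson}(\beta_e)$ number of points, and the law of their delays does not depend on $\beta$. By the chain rule, the KL divergence between the histories under $\beta$ and $\beta'$ is $\sum_e\E_\beta[\nu_e]\,\mathrm{kl}(\beta_e,\beta'_e)$. Here
\[
\mathrm{kl}(x,y)=x\log(x/y)-x+y\le(x-y)^2/y\le2(x-y)^2\qquad\text{for }y\ge1/2.
\]
The claim follows from Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
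We bound the average regret under two priors.

\textbf{Step 1: a bound of order $H\sqrt T$.}
Let $\varepsilon=\omega\varepsilon_0/(2\sqrt T)$. Draw independent uniform signs $\sigma_h$, and set $\beta_{(j,h)}=\beta_0+\sigma_h\varepsilon$. Let $W_h\le T$ be the number of wins at round $h$. Bidding $\beta_0$ exactly at the rounds with positive sign shows that the expected regret given the signs is at least
\[
\varepsilon\sum_{h:\sigma_h=1}(\omega T-\E W_h)+\varepsilon\sum_{h:\sigma_h=-1}\E W_h.
\]
By Lemma~\ref{lem:kl}, changing $\sigma_h$ from $-1$ to $1$ raises $\E W_h$ by at most $2\varepsilon T^{3/2}\le\omega T/2$. So each round contributes at least $\varepsilon\omega T/4$ on average, and the average regret is at least $\omega^2\varepsilon_0H\sqrt T/8$.

Let $J=\lfloor\frac14\log_2\min\{H,T\}\rfloor$, so that $L\le4(J+1)$. If $J<48/\omega^2$, then $L\le196/\omega^2$ and Step 1 proves the theorem. From now on, assume $J\ge48/\omega^2$.

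\textbf{Step 2: a prior with $J$ scales.}
Let $H'\ge H/2$ be the largest multiple of $2^{J+1}$ that is at most $H$. For each $k=2,\dots,J+1$, divide $[H']$ into consecutive \emph{blocks} of size $2^k$. Any two blocks are nested or disjoint.

For a block $I$, let $\mathcal E_I$ consist of the links that start in its first quarter and end in its last quarter. Then $|\mathcal E_I|=|I|^2/16$, and $\ell_e\ge|I|/2\ge2$ for $e\in\mathcal E_I$. These sets are disjoint, because $I$ is the smallest block that contains both endpoints of such a link.

Set
\[
\eta=\frac1{2J},\qquad c_*=\frac{\omega^2\varepsilon_0}{48},\qquad\gamma=c_*\sqrt{J/T}.
\]
Make each block \emph{active} independently with probability $\eta$. In each active block $I$, \emph{plant} an independent uniform link $e\in\mathcal E_I$ by setting $\beta_e=\beta_0+\gamma|I|$. All other links have incrementality $\beta_0$. The instance is admissible, since $\sqrt T\ge4^J$ gives $\gamma|I|\le2c_*\sqrt J\,2^{-J}\le\varepsilon_0$. Expectations below include this prior.

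\textbf{Step 3: the optimal value.}
The maximal active blocks are disjoint. Consider the policy that bids $\beta_0$ at the endpoints of their planted links and $0$ elsewhere. It uses each of these links with probability $\omega^2$, and no link has negative net value. Each round of $[H']$ lies in an active block with probability $1-(1-\eta)^J\ge1/3$. So the maximal active blocks have expected total size at least $H/6$, and
\begin{equation}\label{eq:lbopt}
\E[\opt]\ge\omega^2\gamma H/6.
\end{equation}

\textbf{Step 4: the learner's utility.}
Let $\bar\nu_e=\E[\nu_e]$. For $e\in\mathcal E_I$ we have $\E[\nu_e\mid I\text{ inactive}]\le\bar\nu_e/(1-\eta)\le2\bar\nu_e$. Condition on the choices in all other blocks, and apply Lemma~\ref{lem:kl} with $I$ inactive under $\beta$ and $e$ planted under $\beta'$. Averaging over those choices by Jensen's inequality gives
\[
\E[\nu_e\mid e\text{ planted}]\le2\bar\nu_e+T\gamma|I|\sqrt{2\bar\nu_e}.
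\]
The link $e$ is planted with probability $16\eta/|I|^2$. The learner's expected total utility is therefore
\begin{equation}\label{eq:lbgain}
\sum_I\sum_{e\in\mathcal E_I}\frac{16\eta\gamma}{|I|}\,\E[\nu_e\mid e\text{ planted}]
\le4\eta\gamma\sum_e\ell_e\bar\nu_e+16\sqrt2\,\eta\gamma^2T\sum_e\sqrt{\bar\nu_e}.
\end{equation}
Here the sums on the right run over $\bigcup_I\mathcal E_I$, and we used $32/|I|\le8\le4\ell_e$.

By \eqref{eq:length}, $\sum_e\ell_e\bar\nu_e\le HT$. Also $\sum_e1/\ell_e\le\sum_I|I|/8\le JH/8$. The Cauchy--Schwarz inequality gives $\sum_e\sqrt{\bar\nu_e}\le H\sqrt{JT/8}$. So \eqref{eq:lbgain} is at most
\[
\gamma HT\Big(\frac2J+4c_*\Big)\le\frac{\omega^2\gamma HT}{12}.
\]
By \eqref{eq:lbregret} and \eqref{eq:lbopt}, the average regret is at least
\[
\frac{\omega^2\gamma HT}{12}=\frac{\omega^2c_*}{12}H\sqrt{JT}.
\]
Since $L\le8J$, some instance in the support of the prior has the claimed regret.
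\end{proof}

\section{Auxiliary Technical Lemmas}

The first lemma is a standard maximal inequality for adaptively selected samples.

\begin{lemma}\label{lem:max}
Let $(\cG_t)_{t=0}^T$ be a filtration. Let $\iota_t\in\{0,1\}$ be $\cG_{t-1}$-measurable, and let $\zeta_t$ be $\cG_t$-measurable with
$\E[\exp(u\zeta_t)\mid\cG_{t-1}]\le\exp(\mu_0u^2)$ for all $|u|\le1$.
Put $\nu=\sum_t\iota_t$, and let $S(n)$ be the sum of $\zeta_t$ over the first $n$ indices with $\iota_t=1$. For every integer $n_0$ and every real $p$ with $1\le p\le n_0$,
\[
\Big\|\max_{n\le\min\{2n_0,\nu\}}|S(n)|\Big\|_p\le(2\mu_0+2)\sqrt{pn_0}.
\]
\end{lemma}
\begin{proof}
Let $S^*$ denote the maximum and set $u=\sqrt{p/n_0}$. For either sign, $\exp\big(\sum_{s\le t}\iota_s(\pm u\zeta_s-\mu_0u^2)\big)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever reaches $\exp(y)$ with probability at most $\exp(-y)$. Hence $\Pr(uS^*\ge2\mu_0p+y)\le2\exp(-y)$ for $y>0$. Integrating gives
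\[
\E(uS^*-2\mu_0p)_+^p\le2\Gamma(p+1)\le(2p)^p.
\]
Therefore $\|S^*\|_p\le(2\mu_0+2)p/u$, as claimed.
\end{proof}

\begin{lemma}\label{lem:standard}
There is an absolute constant $C$ such that the following hold for all $p\ge1$.
\begin{enumerate}
\item[(a)] If $\hat F$ is the empirical distribution function of $n$ independent samples from $F$, then $\|\sup_y|\hat F(y)-F(y)|\|_p\le C\sqrt{p/n}$.
\item[(b)] If $S$ is a sum of $T$ martingale differences, each at most $K$ in absolute value, then $\|S\|_p\le CK\sqrt{pT}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart} states that $\Pr(\sup|\hat F-F|>x)\le2\exp(-2nx^2)$. The Azuma--Hoeffding inequality states that $\Pr(|S|>x)\le2\exp(-x^2/(2TK^2))$. Integrating these tails gives both claims.
\end{proof}

\end{document}
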